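\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\def\PP{{\bf P}}
\def\bF{\bar F}

\begin{document}

\title{Multiple outlier identification without a parametric model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the outlier region of Davies and Gather can be found without a parametric model and without specifying the number of possible outliers. The regular observations are i.i.d.\ with an unknown bounded continuous unimodal density in a domain of attraction with index $\gamma\ge-1/2$. The contaminants take arbitrary values in the right outlier region. They may depend on the regular observations and may make up all but $\ln^4n$ of the $n$ observations. If the tail approaches its limit at a prescribed, arbitrarily slow rate, then with probability tending to one a single equivariant method declares exactly the observations lying in the region. So there is no masking, and the significance level tends to its nominal value. A two-sided version allows any fraction of contaminants below one half. Neither condition on the tail can be dropped. For smooth densities with $\gamma<-1/2$ no such method exists even if only the location is unknown. Without a rate, the probability of error can be made arbitrarily small for bounded $\gamma\ge-1/2$, but it cannot be made to vanish. Over classes with a polynomial rate, and with a positive fraction of regular observations, the suitably tuned method attains the minimax rate of the uncontaminated problem.
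\end{abstract}
{\small\textbf{\textit{Keywords---}} Outlier region; Unknown number of outliers; Masking and swamping; Extreme value index; Spacings; Minimax rate}

\section{Introduction}

A method of outlier identification can err in two ways. It can miss an outlier (masking), or it can reject a regular observation (swamping). Davies and Gather \cite{DG} made the problem precise by placing the outliers in an \emph{outlier region}, a set which the regular sample hits with a small probability $\alpha$. If this region were known, one would simply reject the observations in it.

The classical methods locate the region by means of a parametric model. Those of \cite{Bol,Haw,Ros} assume normality and need an upper limit for the number of outliers. The method of \cite{DG} assumes normality and needs no limit. Bagdonavi\v{c}ius and Petkevi\v{c}ius \cite{BP} gave a method without a limit for location-scale families with a known baseline distribution and extreme value index $\gamma\ge0$. It rests on the limit laws of extreme z-scores in uncontaminated samples. They studied masking by simulation, and the hardest samples were those with many outliers close to the border of the region.

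The limit laws in \cite{BP} involve the baseline distribution only through $\gamma$ and two normalizing constants. This raises the question whether the model is needed at all. Several methods do without it, see \cite{ST,BKS} for heavy tails, \cite{BD} for distributions with unbounded support, and \cite{BB} for general domains of attraction. They search a prescribed number of largest observations for an unusual spacing. The trimmed Hill estimator of \cite{BKS} keeps the optimal rate when $o(k)$ of the $k$ order statistics it uses are contaminated. Conformal methods \cite{Bates} need a second sample known to be clean. To our knowledge, no method without a model or a clean sample has been shown to keep the level $\alpha$ and to find outliers at the border of the region.

We give such a method. Suppose that the regular density is bounded, continuous and unimodal, that its tail has an index $\gamma\ge-1/2$, and that the tail converges at some prescribed rate. Let the contaminants lie anywhere in the right outlier region, and let at least $\ln^4n$ observations be regular. Then, with probability tending to one, the method classifies every observation as one would knowing the distribution. We also prove that for smooth densities with $\gamma<-1/2$ this is impossible even in a known location family. So, for smooth densities, ideal identification has the same boundary $\gamma=-1/2$ with a model and without one.

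The main obstacle is that tail extrapolation needs the ranks of the observations among the regular ones, and an unknown number of outliers destroys these ranks. We recover them from the spacings. The ordered sample is read upwards until the length of a block of observations doubles, and this is repeated with ever smaller blocks. The stopping points lie at a geometric sequence of ranks, and the reading ends before the first contaminant is reached.

Several ingredients are known. Working outwards from the clean part of the data is the idea of the forward search \cite{Hadi}, and is also used in \cite{BKS}. To the stopping points we apply the formulas of Pickands \cite{Pic} and of Dekkers and de Haan \cite{DdH}. Estimation of the number of missing extremes from the rest of a heavy-tailed sample was studied in \cite{ZDS}. The value $\gamma=-1/2$ is familiar as the end of the regular case in endpoint estimation \cite{Wood,Smith}. Our minimax lower bound uses a two-point argument in the manner of Hall and Welsh \cite{HW}.

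Section 2 describes the contamination model. Section 3 introduces the method and states its properties. Section 4 shows that its conditions and its rate cannot be improved. Section 5 compares it with methods based on robust z-scores. The proofs are in the Appendix.

\section{Outlier regions and exact classification}

The sample consists of $m$ \emph{regular} observations and $r=n-m$ \emph{contaminants}. The number $m=m_n$ is non-random and unknown. The regular observations are i.i.d.\ with an unknown continuous c.d.f.\ $F$. The hypothesis $H_0$ is that $r=0$. Write
$$
\bF=1-F,\qquad Q(p)=F^{-1}(1-p).
$$
Fix $\alpha\in(0,1)$ and set $\lambda=-\ln(1-\alpha)$ and $\alpha_m=1-(1-\alpha)^{1/m}$. Then $m\alpha_m\le\lambda$ and $m\alpha_m\to\lambda$. The right outlier region is
$$
out_r(\alpha_m,F)=\{x:\ x>Q(\alpha_m)\}.
$$
It contains at least one regular observation with probability $\alpha$.

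Unless stated otherwise, the contaminants are arbitrary points of this region. It contains the region $out_r(\alpha_n,F)$ used in \cite{BP}, so the right-sided alternatives simulated there are included.

We say that a method \emph{classifies exactly} if, for \emph{all} admissible values of the contaminants, it declares as outliers the observations in the outlier region and no others. This event is determined by the regular observations. So the contaminants may be chosen by someone who has seen them. If its probability tends to one, then:
\begin{itemize}
\item with probability tending to one no contaminant is masked;
\item the number of swamped observations converges in distribution to the Poisson law with mean $\lambda$, as it does when $F$ and $m$ are known;
\item the probability of rejecting at least one regular observation tends to $\alpha$.
\end{itemize}

\section{New method}

\subsection{Preliminary results}

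\noindent\textbf{Condition A.}
\begin{enumerate}[label=\alph*)]
\item The support of $F$ is an interval. On its interior the density $f$ is positive, bounded, continuous and unimodal (possibly monotone).
\item $F$ belongs to the domain of attraction ${\cal G}_\gamma$ for some $\gamma$.
\end{enumerate}

Set $q(p)=-Q'(p)=1/f(Q(p))$ and $D_\gamma(y)=\int_1^yu^{\gamma-1}du$. For a generalized Pareto distribution $p^{1+\gamma}q(p)$ is constant. We measure the deviation from this case by
$$
\omega_F(p)=\sup\Big\{\Big|\ln\frac{u^{1+\gamma}q(u)}{v^{1+\gamma}q(v)}\Big|:\ 0<v/2\le u\le v\le p\Big\},\qquad 0<p<1.
$$
Repeated halving gives
\begin{equation}\label{eq:chain}
\Big|\ln\frac{u^{1+\gamma}q(u)}{v^{1+\gamma}q(v)}\Big|\le\omega_F(p)\Big(1+\log_2\frac vu\Big),\qquad 0<u\le v\le p.
\end{equation}

Condition A b) means that $(Q(p/y)-Q(p))/a_0(p)\to D_\gamma(y)$ as $p\to0$, for all $y>0$ and some positive function $a_0$ \cite[Theorem 1.1.6]{dHF}. By unimodality $Q$ is convex or concave near zero, so the derivatives converge too, locally uniformly. Hence Condition A implies $\omega_F(p)\to0$ as $p\to0$. Conversely, $\omega_F(p)\to0$ gives $F\in{\cal G}_\gamma$ by integration.

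Condition A also gives a number $\delta>0$ such that
\begin{equation}\label{eq:nodrop}
q(u)\le1.9\,q(v)\qquad\text{whenever}\quad 0<v/(1+\delta)\le u\le v<1.
\end{equation}
Near $0$ this follows from \eqref{eq:chain}, and on compact subsets of $(0,1)$ from continuity. Near $1$ the function $q$ is either non-decreasing, or non-increasing with a positive limit, because $f$ is bounded.

For a smooth density, $\omega_F(p)\le\sup_{x\ge Q(p)}|(\bF/f)'(x)-\gamma|$, the supremum being taken inside the support. This gives Table \ref{tab:omega}, which includes all families tabulated in \cite{BP}.

\begin{table}[h]
\caption{The index $\gamma$ and the order of $\omega_F(p)$ as $p\to0$}\label{tab:omega}
\centering
\begin{tabular}{|l|c|c|}
\hline
Distribution&$\gamma$&$\omega_F(p)$\\
\hline
Normal; extreme value $1-e^{-e^x}$&$0$&$O(1/\ln(1/p))$\\
Logistic; Laplace; extreme value $e^{-e^{-x}}$&$0$&$O(p)$\\
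Lognormal&$0$&$O(1/\sqrt{\ln(1/p)})$\\
Cauchy&$1$&$O(p^2)$\\
Beta$(a,b)$, $a\ge1$, $b\ge2$&$-1/b$&$O(p^{1/b})$\\
\hline
\end{tabular}
\end{table}

\subsection{Robust estimators of the border of the outlier region}

Let $Z_1\le\dots\le Z_n$ be the ordered sample. There is one tuning parameter $k\ge16$, a power of two. Let $H$ be the smallest power of two not less than $\max(k,\ln^3n)$.

Put $\tau_{2H}=1$. For $h=H,H/2,H/4,\dots$, as long as $h\ge\sqrt k/4$, define
\begin{equation}\label{eq:scan}
\tau_h=\min\big\{j\ge\tau_{2h}:\ j+2h\le n,\ \ Z_{j+2h}-Z_{j+h}\ge2(Z_{j+h}-Z_j)\big\}.
\end{equation}
We call this the \emph{scan}. For the powers of two $h\in[\sqrt k,k]$ and for $\ell>0$ set
$$
\hat N_h=2(\tau_{h/2}-\tau_h),\qquad
\hat\gamma_h=\log_2\frac{Z_{\tau_{h/4}}-Z_{\tau_{h/2}}}{Z_{\tau_{h/2}}-Z_{\tau_h}},\qquad
\hat a_h=\frac{Z_{\tau_{h/2}}-Z_{\tau_h}}{D_{\hat\gamma_h}(2)},
$$
$$
\hat t_h(\ell)=Z_{\tau_h}+\hat a_hD_{\hat\gamma_h}(\hat N_h/\ell).
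$$
We shall see that about $dh$ regular observations lie above $Z_{\tau_h}$, where $d$ depends only on $\gamma$. Half of them lie below $Z_{\tau_{h/2}}$, so $\hat N_h$ estimates their number. Finally, put
$$
\hat t(\ell)=
\begin{cases}
\hat t_k(\ell),&\text{if }\hat\gamma_k>-\frac12+\frac{\ln\ln k}{\ln k},\\[2pt]
\text{the mean of $\hat t_h(\ell)$ over the powers of two }h\in[\sqrt k,k],&\text{otherwise.}
\end{cases}
$$
If any of these quantities is undefined, put $\hat t=+\infty$. The statistic $\hat t(\ell)$ estimates $Q(\ell/m)$. It is equivariant under changes of location and scale, and it takes $O(n)$ operations after sorting.

To describe its accuracy, set
$$
v_\gamma(y)=y^{-\gamma}\int_1^yu^{\gamma-1}(1+\ln u)\,du,\qquad
\omega=\omega_F\big((7+3\gamma)k/m\big),
$$
\begin{equation}\label{eq:Delta}
\Delta=\min\Big\{\frac{v_\gamma(k)}{\sqrt k},\frac1{\sqrt{\ln k}}\Big\}+v_\gamma(k)\,\omega .
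\end{equation}
The function $v_\gamma(k)$ decreases in $\gamma$. It is of order $\ln k$ for $\gamma>0$, of order $\ln^2k$ for $\gamma=0$, and of order $k^{-\gamma}$ for $\gamma<0$.

\begin{theorem}\label{th:border}
Let $\beta>0$, $\gamma_1\ge0$ and a compact interval $L\subset(0,\infty)$ be given. There are positive constants $k_0,c,C$, depending only on them, with the following property. Let $F$ satisfy Condition A with $-1/2\le\gamma\le\gamma_1$. Let $k=k_n\ge k_0$, $\ell=\ell_n\in L$ and $H/m\to0$. Then for all sufficiently large $n$, with probability at least $1-\beta$:
\begin{enumerate}[label=\alph*)]
\item the function $\hat t$ is the same for all values of the contaminants exceeding $Q(c\sqrt k/m)$;
\item if $\Delta\le c$, then this function satisfies $|m\bF(\hat t(\ell))-\ell|\le C\Delta$.
\end{enumerate}
\end{theorem}

For large $k$ the half-line in a) contains the outlier region. So the values of the contaminants have no effect at all on the estimated border.

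\subsection{Right outliers identification method}

\emph{Spacing method for right outliers.} An observation is declared an outlier if and only if it exceeds
$$
\hat t\big(\lambda+(\ln k)^{-1/4}\big).
$$

\begin{theorem}\label{th:main}
Let $m\ge\ln^4n$, and let the contaminants be arbitrary points of $out_r(\alpha_m,F)$.
\begin{enumerate}[label=\alph*)]
\item Let $\bar\omega$ be any positive non-decreasing function with $\bar\omega(0+)=0$. Choose $k\to\infty$ so slowly that $k\le\ln n$ and $k\,\bar\omega(1/\ln n)\le1$ for large $n$. Then
$$
\PP\{\text{the spacing method classifies exactly}\}\to1
$$
for every $F$ which satisfies Condition A with $\gamma\ge-1/2$ and has $\omega_F(p)=O(\bar\omega(p))$ as $p\to0$. More generally, under Condition A with $\gamma\ge-1/2$ the conclusion holds whenever
\begin{equation}\label{eq:tuning}
k\to\infty,\qquad k/m\to0,\qquad v_\gamma(k)\,\omega=o((\ln k)^{-1/4}).
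\end{equation}
\item For every $\beta>0$ and $\gamma_1\ge0$ there is a constant $k$ such that
$$
\liminf_{n\to\infty}\PP\{\text{the spacing method classifies exactly}\}\ge1-\beta
$$
for every $F$ which satisfies Condition A with $-1/2\le\gamma\le\gamma_1$. No rate is assumed here.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
If $m\ge\sqrt n$, then the single choice $k\asymp\ln^3n$ satisfies \eqref{eq:tuning} for all distributions in Table \ref{tab:omega}.
\end{remark}

\begin{remark}\rm
Let Condition A with $\gamma\ge-1/2$ and \eqref{eq:tuning} hold. Set $\hat\Lambda(x)=\inf\{\ell>0:\hat t(\ell)<x\}$, and let $Y_1>Y_2>\dots$ be the regular observations. The function $\hat t$ decreases, and $m\bF(\hat t(\ell))\to\ell$ in probability for each $\ell$. So $\hat\Lambda(Y_i)-m\bF(Y_i)\to0$ in probability, and for fixed $s$
$$
(\hat\Lambda(Y_1),\dots,\hat\Lambda(Y_s))\stackrel d\to(E_1,E_1+E_2,\dots,E_1+\dots+E_s),
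$$
where the $E_i$ are i.i.d.\ standard exponential. The method of \cite{BP} is built on this limit. Here it is obtained without a baseline distribution and in the presence of contaminants.
\end{remark}

\subsection{Left outliers and the two-sided alternative}

Left outliers are found by changing the signs of the data. The two-sided region $out(\alpha_m,F)$ is the complement of $[F^{-1}(\alpha_m/2),Q(\alpha_m/2)]$.

\emph{Spacing method for left and right outliers.} The method of Section 3.3 is applied to the sample and to the sample with changed signs. Both scans start from $\tau_{2H}=\lceil n/2\rceil$, and $\lambda$ is replaced by $\lambda/2$.

\begin{theorem}\label{th:two}
Let $r\le\varepsilon n$ for some $\varepsilon<1/2$, and let the contaminants be arbitrary points of $out(\alpha_m,F)$. Both parts of Theorem \ref{th:main} hold for the two-sided method if their conditions are satisfied by both tails of $F$. The two indices may differ.
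\end{theorem}

\section{Limits of outlier identification}

In this section the methods are arbitrary and may be randomized. We ask much less of them than exact classification. Call a method \emph{sharp for $F$} if:
\begin{enumerate}[label=(\roman*)]
\item under $H_0$ the probability of declaring at least one outlier is at most $\alpha+o(1)$;
\item if one observation is replaced by a non-random point of $out_r(\alpha_n,F)$, then this probability tends to one, uniformly in the point and in the index of the observation.
\end{enumerate}
The method of Theorem \ref{th:main} a) is sharp for every $F$ admitted there. The first result shows that the condition $\gamma\ge-1/2$ cannot be relaxed, even with a parametric model.

\begin{theorem}\label{th:half}
Let $F_0$ have right endpoint $x^*$ and a locally absolutely continuous density $f_0$ on $(-\infty,x^*)$. Suppose that $\int_{-\infty}^x(f_0')^2/f_0<\infty$ for all $x<x^*$, and that near $x^*$ the density is positive and differentiable with
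$$
(\bF_0/f_0)'(x)\to\gamma<-1/2\qquad\text{as }x\uparrow x^*.
$$
Then no method is sharp for all distributions $F_0(x-\mu)$, $\mu\in{\bf R}$.
\end{theorem}

The theorem applies, for example, to left outliers in a shifted gamma or Weibull distribution with known scale and known shape less than $2$. If the shape is at least $2$, then Theorem \ref{th:main} applies, and nothing about the family has to be known.

The second result shows that the function $\bar\omega$ cannot be removed from Theorem \ref{th:main} a).

\begin{theorem}\label{th:rate}
Fix $\gamma\ge-1/2$. No method is sharp for all $F$ satisfying Condition A with this index.
\end{theorem}

The third result shows that the contaminants cost nothing in the rate. For $\gamma_0\ge-1/2$ and $\rho>0$, let ${\cal H}(\gamma_0,\rho)$ consist of all $F$ which satisfy Condition A with an index in $[\gamma_0,\gamma_0+1]$ and have $\omega_F(p)\le p^\rho/2$ for $0<p<1$. Put $\theta=\rho/(1+2\rho)$ and
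$$
\delta_n=\begin{cases}
n^{-\theta}\ln n,&\gamma_0>0,\\
n^{-\theta}\ln^2n,&\gamma_0=0,\\
n^{-\theta(1+2\gamma_0)},&-1/2<\gamma_0<0,\\
(\ln n)^{-1/2},&\gamma_0=-1/2.
\end{cases}
$$

\begin{theorem}\label{th:minimax}
\begin{enumerate}[label=\alph*)]
\item Let $\liminf m/n>0$. Take $k\asymp n^{2\theta}$ if $\gamma_0>-1/2$, and $k\asymp n^{\theta}$ if $\gamma_0=-1/2$. Then $m\bF(\hat t(\lambda))=\lambda+O_P(\delta_n)$, uniformly in $F\in{\cal H}(\gamma_0,\rho)$ and simultaneously for all values of the contaminants in $out_r(\alpha_m,F)$.
\item Let $H_0$ hold. There is $c>0$ such that for any statistics $T_n$
$$
\liminf_{n\to\infty}\ \sup_{F\in{\cal H}(\gamma_0,\rho)}\PP_F\{|n\bF(T_n)-\lambda|\ge c\,\delta_n\}>0.
$$
\end{enumerate}
\end{theorem}

\section{Comparison with methods based on robust z-scores}

The BP method and the robust Davies--Gather method, as defined in \cite{BP}, use the z-scores $(X_i-\hat\mu)/\hat\sigma$. For normal data $\hat\mu$ is the median. The scale estimator $\hat\sigma$, due to Rousseeuw and Croux \cite{RC}, is the first quartile of the differences $|X_i-X_j|$, scaled to be consistent under $H_0$. Under contamination its bias is bounded, but the bias is multiplied by a quantile which tends to infinity.

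\begin{theorem}\label{th:compare}
Let $F$ be standard normal and $r=[\varepsilon n]$, where $0<\varepsilon<0.4$. Let the contaminants lie in $(Q(\alpha_m),Q(\alpha_m)+B]$ for a fixed $B$. Then, with probability tending to one, the BP method and the robust Davies--Gather method for right outliers declare no outliers.
\end{theorem}

So these two methods, given the correct model, mask all $r$ contaminants. By Theorem \ref{th:main} a) the spacing method masks none of them. This comparison concerns large samples only. It does not contradict the good performance of the BP method for $n\le1000$ reported in \cite{BP}.

\section{Conclusion}

For unimodal distributions satisfying Condition A with $\gamma\ge-1/2$ and a prescribed rate, contaminants in the outlier region can be identified asymptotically as well as if the distribution were known. For smooth densities with $\gamma<-1/2$ even a location model is not enough.

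The results are asymptotic, and convergence is slow for tails such as the normal one. They concern probabilities of errors, and do not bound the mean numbers of masked and swamped observations. Contaminants hidden in the bulk of the data are not covered. A data-driven choice of $k$ remains to be studied.

\appendix
\section{Proofs of the theorems}

\noindent\textbf{Proof of Theorem \ref{th:border}.}
Let $E_1,E_2,\dots$ be i.i.d.\ standard exponential, $\Gamma_i=E_1+\dots+E_i$, $S_i=\Gamma_i-i$ and $S_0=0$. We may suppose that the $i$th largest regular observation is
$$
Y_i=\tilde Q(\Gamma_i),\qquad\text{where }\tilde Q(t)=Q(t/\Gamma_{m+1}).
$$
Bernstein's inequality gives $\PP\{|S_j-S_i|>x\sqrt{j-i}\}\le2e^{-x/4}$ for $x\ge1$. Take $x=A\ln(j+1)$ and sum over all pairs. For $A=A(\beta)$ large enough, with probability at least $1-\beta/2$,
\begin{equation}\label{eq:good}
|S_j-S_i|\le A\sqrt{j-i}\,\ln(j+1)\quad\text{for all }0\le i<j,\qquad|\Gamma_{m+1}-m|\le A\sqrt m.
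\end{equation}
We work on this event. The constants in $O(\cdot)$ are non-random and depend only on $\beta,\gamma_1,L$. The constant $k_0$ is taken large, and $c$ small, in terms of the same quantities.

We first run the scan on the regular observations alone, with the same $H$. Set
$$
T_h(i)=\frac{Y_{i-2h}-Y_{i-h}}{Y_{i-h}-Y_i},\qquad i_h=m+1-\tau_h.
$$
Then $i_{2H}=m$, and $i_h$ is the largest $i\le i_{2h}$ with $T_h(i)\ge2$.

\medskip\noindent\emph{Step 1. The limit ratio.} For $s,s'>0$ and $x>s+s'$ put
$$
R(x,s,s')=\int_{x-s-s'}^{x-s}u^{-1-\gamma}du\Big/\int_{x-s}^{x}u^{-1-\gamma}du .
$$
This is a smooth function of $(x,s,s',\gamma)$. Let $I(x)=\int_{x-1}^xu^{-1-\gamma}du$. The Cauchy--Schwarz inequality gives $(I')^2\le\frac{1+\gamma}{2+\gamma}II''$, so $(\ln I)''>0$. Hence $R(x,1,1)=I(x-1)/I(x)$ has a negative derivative on $(2,\infty)$. It tends to $1$ as $x\to\infty$. As $x\downarrow2$ it tends to $\infty$ if $\gamma\ge0$, and to $1/(2^{-\gamma}-1)\ge1+\sqrt2$ if $-1/2\le\gamma<0$. So there is a unique $d=d(\gamma)>2$ with
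$$
R(d,1,1)=2,
$$
and $d$ is continuous on $[-1/2,\gamma_1]$. Since $R(x,1,1)\le(\frac{x-1}{x-2})^{1+\gamma}\le e^{(1+\gamma)/(x-2)}$, we have $d\le2+(1+\gamma)/\ln2$. Thus $2d\le7+3\gamma$.

By the implicit function theorem, near $(d,1,1)$ the variable $x$ is a smooth function of $(R,s,s')$, with bounds uniform in $\gamma$. Fix $\varepsilon_0>0$, depending only on $\gamma_1$, such that this holds when $|x-d|$, $|s-1|$, $|s'-1|\le2\varepsilon_0$, and such that $\varepsilon_0<(d-2)/8$.

\medskip\noindent\emph{Step 2. Where the scan stops.} Write
$$
x_i=\Gamma_i/h,\qquad s_i=(\Gamma_i-\Gamma_{i-h})/h,\qquad s_i'=(\Gamma_{i-h}-\Gamma_{i-2h})/h.
$$
Let first $h=H$. Choose $M\ge3d$ with $2/(M-2)<\delta$, where $\delta$ is from \eqref{eq:nodrop}. Since $H\ge\ln^3n$, \eqref{eq:good} gives $s_i,s_i'\to1$ uniformly in $2H<i\le m$. It also gives $\Gamma_i/\Gamma_{i-2H}\le1+\delta$ for $MH\le i\le m$ and large $n$. By the mean value theorem and \eqref{eq:nodrop},
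\begin{equation}\label{eq:bulk}
T_H(i)\le1.9\,s_i'/s_i<2,\qquad MH\le i\le m.
\end{equation}
For $(d-\varepsilon_0)H\le i\le MH$ we have $T_H(i)-R(i/H,1,1)\to0$ uniformly. This follows from \eqref{eq:chain} and \eqref{eq:good}, because $\omega_F(2MH/m)\to0$. For each $h<H$ used in the scan and $(d-\varepsilon_0)h\le i\le3dh$, the same two inequalities give
$$
T_h(i)-R(i/h,1,1)=O\big(h^{-1/2}\ln h+\omega_F(4dH/m)\big).
$$
This is as small as we wish when $k_0$ and $n$ are large.

The function $R(x,1,1)$ decreases strictly through $2$ at $x=d$. So induction over $h=H,H/2,\dots$ shows that every $i_h$ exists and
\begin{equation}\label{eq:stop}
|i_h/h-d|\le\varepsilon_0,\qquad T_h(i_h+1)<2\le T_h(i_h).
\end{equation}
In the induction step the scan with block size $h$ starts at $i_{2h}$, which lies in $((d+\varepsilon_0)h,3dh]$. The size of $n$ required so far depends on $F$ only through $\delta$ and an upper bound for $\omega_F$.

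The scan has used only observations $Y_i$ with $i\ge(d-2-\varepsilon_0)\sqrt k/4$. By \eqref{eq:good} they are smaller than $Q(c\sqrt k/m)$ if $c$ is small. Adding points above this level changes neither these observations nor their positions in the ordered sample. This proves a).

\medskip\noindent\emph{Step 3. Expansion of the stopping points.} From now on $h\le k$ and $\Delta\le c$. Since $\ln k=O(v_\gamma(k))$, the number $\omega\ln k$ is small. Put
$$
\varrho_h=\omega+h^{-2/3}.
$$
A \emph{linear term} is a linear combination, with bounded non-random coefficients, of a bounded number of increments $(S_j-S_i)/h$ with non-random indices $(d-2)h/8\le i<j\le dh$. We denote linear terms by $\zeta_h$. They may differ from one formula to the next. A linear term has mean zero and variance $O(1/h)$, and on the event \eqref{eq:good} it is $O(h^{-1/2}\ln h)$.

All arguments of $Q$ below are at most $2dk/m$, so \eqref{eq:chain} applies with the bound $\omega$. For $i=i_h$ and $i=i_h+1$ it gives $T_h(i)=R(x_i,s_i,s_i')+O(\omega)$. By \eqref{eq:good} the two triples of arguments differ by $O(h^{-1}\ln h)$. So \eqref{eq:stop} yields $R(x_i,s_i,s_i')=2+O(\omega+h^{-1}\ln h)$ at $i=i_h$. Also $s_i-1$ and $s_i'-1$ are $O(h^{-1/2}\ln h)$. By Step 1 and Taylor's formula,
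\begin{equation}\label{eq:x}
\frac{\Gamma_{i_h}}h=d+c_1\frac{S_{i_h}-S_{i_h-h}}h+c_2\frac{S_{i_h-h}-S_{i_h-2h}}h+O(\omega+h^{-1}\ln^2h),
\end{equation}
where $c_1,c_2$ depend only on $\gamma$. In particular $|i_h-[dh]|=O(h\omega+\sqrt h\ln h)$. Applying \eqref{eq:good} once more, we get for $j=0,1,2$
$$
\frac{|S_{i_h-jh}-S_{[dh]-jh}|}h=O\big(\sqrt\omega\,h^{-1/2}\ln h+h^{-3/4}\ln^{3/2}h\big)=O(\varrho_h).
$$
So the random index $i_h$ may be replaced by $[dh]$ on the right side of \eqref{eq:x}. The same applies to the terms $S_{i_h}$ and $S_{i_{h/2}}$ in $\hat N_h=2(\Gamma_{i_h}-\Gamma_{i_{h/2}}-S_{i_h}+S_{i_{h/2}})$. With $N=dh$ we obtain
\begin{equation}\label{eq:ranks}
\Gamma_{i_h}/N=1+\zeta_h+O(\varrho_h),\qquad\hat N_h/N=1+\zeta_h+O(\varrho_h).
\end{equation}

\medskip\noindent\emph{Step 4. Extrapolation.} Let $h\in[\sqrt k,k]$ and $a(t)=-t\tilde Q'(t)$. By \eqref{eq:chain}, for $y\ge2/3$,
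\begin{equation}\label{eq:tail}
\frac{a(N/y)}{a(N)}=y^\gamma e^{O(\omega(1+|\ln y|))},\qquad
\frac{\tilde Q(N/y)-\tilde Q(N)}{a(N)}=\int_1^yu^{\gamma-1}e^{O(\omega(1+|\ln u|))}du .
\end{equation}
Use the first formula of \eqref{eq:ranks} for the block sizes $h,h/2,h/4$. It gives
$$
\frac{Z_{\tau_{h/2^j}}-\tilde Q(N)}{a(N)}=D_\gamma(2^j)+\zeta_h+O(\varrho_h),\qquad j=0,1,2.
$$
The statistics $\hat\gamma_h$ and $\hat a_h/a(N)$ are smooth functions of these three quantities, and $D_\gamma(4)-D_\gamma(2)=2^\gamma D_\gamma(2)$. The quadratic terms in Taylor's formula are $O(\varrho_h)$. Therefore each of
\begin{equation}\label{eq:four}
\frac{Z_{\tau_h}-\tilde Q(N)}{a(N)},\qquad\frac{\hat a_h}{a(N)}-1,\qquad\hat\gamma_h-\gamma,\qquad\frac{\hat N_h}N-1
\end{equation}
has the form $\zeta_h+O(\varrho_h)$. Let $\eta_h$ be the largest of their absolute values. Then $\eta_h=O(h^{-1/2}\ln h+\omega)$, so we may assume $\eta_h\le1/\ln h$.

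Put $y=N/\ell\asymp h$ and $W=y^\gamma v_\gamma(y)=\int_1^yu^{\gamma-1}(1+\ln u)du$. By \eqref{eq:tail},
\begin{equation}\label{eq:target}
\frac{\tilde Q(\ell)-\tilde Q(N)}{a(N)}=D_\gamma(y)+O(W\omega),\qquad
\frac{a(N)}{a(\ell)}=y^{-\gamma}(1+O(\omega\ln h)).
\end{equation}
The numbers $1$, $D_\gamma(y)$ and $y^\gamma=1+\gamma D_\gamma(y)$ are all $O(W)$. Also $u^{\hat\gamma_h-\gamma}=1+O(\eta_h\ln u)$ for $1\le u\le2y$. Hence $D_{\hat\gamma_h}(\hat N_h/\ell)=D_\gamma(y)+O(W\eta_h)$, and
$$
\frac{\hat t_h(\ell)-\tilde Q(\ell)}{a(\ell)}=O\big(v_\gamma(h)(\eta_h+\omega)\big).
$$
By Chebyshev's inequality, $\eta_k=O(k^{-1/2}+\omega)$ outside a further event of probability at most $\beta/4$. There we have
\begin{equation}\label{eq:top}
\frac{\hat t_k(\ell)-\tilde Q(\ell)}{a(\ell)}=O\Big(\frac{v_\gamma(k)}{\sqrt k}+v_\gamma(k)\,\omega\Big).
\end{equation}

\medskip\noindent\emph{Step 5. Averaging over the block sizes.} Let $-1/2\le\gamma\le-1/4$. Then $W=O(1)$ and $v_\gamma(k)\asymp k^{-\gamma}$. Write
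$$
\hat t_h(\ell)=\Big(Z_{\tau_h}-\frac{\hat a_h}{\hat\gamma_h}\Big)+\frac{\hat a_h}{\hat\gamma_h}\Big(\frac{\hat N_h}\ell\Big)^{\hat\gamma_h}.
$$
By \eqref{eq:four}, the first summand is $\tilde Q(N)+a(N)(-1/\gamma+\zeta_h+O(\varrho_h))$. The second is $a(N)(y^\gamma/\gamma+O(h^{-1/4}\eta_h\ln h))$, and $h^{-1/4}\eta_h\ln h=O(\varrho_h)$. With \eqref{eq:target} this gives
$$
\frac{\hat t_h(\ell)-\tilde Q(\ell)}{a(\ell)}=(dh/\ell)^{-\gamma}\zeta_h+O(k^{-1/12}+k^{-\gamma}\omega),\qquad\sqrt k\le h\le k.
$$

Set $z=k^{-1/2-\gamma}\le1$, so that $v_\gamma(k)/\sqrt k\asymp z$. The variables $(dh/\ell)^{-\gamma}\zeta_h$ have mean zero and variance $O(h^{-1-2\gamma})=O(z)$. Two of them involve disjoint sets of the $E_i$ when the ratio of their block sizes exceeds $8d/(d-2)$. So each is independent of all but a bounded number of the others. There are at least $\frac12\log_2k$ of them, so their mean has variance $O(z/\ln k)$. Let $\bar t(\ell)$ be the mean of the $\hat t_h(\ell)$. Outside a further event of probability at most $\beta/4$,
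\begin{equation}\label{eq:mean}
\frac{\bar t(\ell)-\tilde Q(\ell)}{a(\ell)}=O\big(\sqrt{z/\ln k}+k^{-1/12}+v_\gamma(k)\,\omega\big).
\end{equation}

\medskip\noindent\emph{Step 6. The two cases.} Recall that $|\hat\gamma_k-\gamma|\le1/\ln k$.

If the method chooses $\hat t_k$, then $\gamma+1/2\ge(\ln\ln k-1)/\ln k$. Since $v_\gamma$ decreases in $\gamma$, this gives $v_\gamma(k)/\sqrt k=O(1/\ln k)$. So the right side of \eqref{eq:top} is $O(\Delta)$.

If the method chooses $\bar t$, then $\gamma+1/2\le(\ln\ln k+1)/\ln k$. So $\gamma\le-1/4$ and $z\ge1/(e\ln k)$. Both $\sqrt{z/\ln k}$ and $k^{-1/12}$ are then $O(\min\{z,(\ln k)^{-1/2}\})$, and the right side of \eqref{eq:mean} is $O(\Delta)$.

In both cases $\hat t(\ell)=\tilde Q(\ell)+O(a(\ell)\Delta)$. We have $a(t)\asymp a(\ell)$ on $[\ell/2,2\ell]$, and $\Delta\le c$ is small. Hence $\Gamma_{m+1}\bF(\hat t(\ell))=\ell+O(\Delta)$. Finally, $\Gamma_{m+1}/m=1+O(m^{-1/2})$ and $m^{-1/2}\le k^{-1/2}=O(\Delta)$. This proves b). \hfill$\square$

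\bigskip\noindent\textbf{Proof of Theorem \ref{th:main}.}
Write $\kappa=(\ln k)^{-1/4}$. Apply Theorem \ref{th:border} with $\beta/2$ in place of $\beta$, with $L=[\lambda,\lambda+1]$ and $\ell=\lambda+\kappa$. In all cases $H/m\to0$. Suppose that for large $n$
\begin{equation}\label{eq:need}
k\ge k_0,\qquad c\sqrt k\ge\lambda,\qquad\Delta\le c,\qquad C\Delta<\kappa<\beta/4.
\end{equation}
Then with probability at least $1-\beta/2$ the threshold $\hat t=\hat t(\ell)$ does not depend on the contaminants, and
$$
m\alpha_m\le\lambda<m\bF(\hat t)<\lambda+2\kappa.
$$
So all observations in the outlier region are declared. Any other declared observation $X$ is regular and satisfies $m\alpha_m\le m\bF(X)\le\lambda+2\kappa$. The mean number of regular observations with this property is $2\kappa+o(1)$. Hence the classification is exact with probability at least $1-\beta-o(1)$.

For constant $k$ we have $\omega\to0$, so $\Delta\le2(\ln k)^{-1/2}=2\kappa^2$ for large $n$. Then \eqref{eq:need} holds if $k$ is large in terms of $\beta,\gamma_1,\lambda$. This proves b).

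Under \eqref{eq:tuning} we have $\kappa\to0$ and $\Delta=o(\kappa)$, so \eqref{eq:need} holds for every $\beta$. For the choice of $k$ made in a), $(7+3\gamma)k/m\le1/\ln n$ for large $n$. Thus $\omega=O(1/k)$ and $v_\gamma(k)\omega=O(k^{-1/2})$, which gives \eqref{eq:tuning}. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{th:two}.}
The two-sided region contains at most $\varepsilon n+O_P(1)$ observations. So, with probability tending to one and for all values of the contaminants, $Z_{\lceil n/2\rceil}$ is a regular observation outside the region. Its rank from the top among the regular observations is at least $(1/2-\varepsilon)n>MH$. The scan starts above all left contaminants. By \eqref{eq:bulk} it stops at the same observations as the scan started at the smallest regular observation.

The statistic $\hat t$ depends only on these observations and on the differences of their positions. So Theorem \ref{th:border} holds for it. The proof of Theorem \ref{th:main} now applies to each tail, with $\lambda/2$, $\alpha_m/2$ and $\beta/2$ in place of $\lambda$, $\alpha_m$ and $\beta$. \hfill$\square$

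\bigskip\noindent\textbf{Two facts used for the lower bounds.}
Under $H_0$ let ${\cal R}_n$ be the event that a given method declares at least one outlier. Put ${\cal M}_n=\{\max_iX_i>Q(\alpha_n)\}$, and let $e_n(F)$ be the probability of the symmetric difference of these events. Then
\begin{equation}\label{eq:sharp}
e_n(F)\to0\quad\text{if the method is sharp for }F.
\end{equation}
Indeed, conditioning on $X_i$ and using (ii), we get
$$
\PP({\cal M}_n\setminus{\cal R}_n)\le\sum_{i=1}^n\PP(\{X_i>Q(\alpha_n)\}\setminus{\cal R}_n)=o(n\alpha_n)=o(1).
$$
Since $\PP({\cal M}_n)=\alpha$, property (i) then gives $\PP({\cal R}_n\setminus{\cal M}_n)\to0$.

Second, for sub-probability densities $g_0,g_1$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lecam}
\int\min(g_0,g_1)\ge\frac12\Big(\int\sqrt{g_0g_1}\Big)^2.
\end{equation}

\bigskip\noindent\textbf{Proof of Theorem \ref{th:half}.}
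Let $Q,q$ refer to $F_0$, and put $w(p)=pq(p)=(\bF_0/f_0)(Q(p))$. By assumption $pw'(p)/w(p)\to-\gamma$, so $w$ is regularly varying at zero with index $-\gamma$. Since $(\bF_0/f_0)'=-1-\bF_0f_0'/f_0^2$, we also have $(f_0'/f_0)(Q(p))=O(1/w(p))$ as $p\to0$.

Set
$$
t=Q(\alpha_n),\qquad b=Q(\alpha_n/2)-t\asymp w(\alpha_n),\qquad f_1(x)=f_0(x-b).
$$
For fixed $K>1$ we have $(t-Q(K\alpha_n))/w(\alpha_n)\to(K^{|\gamma|}-1)/|\gamma|$. So $t-b\ge Q(K\alpha_n)$ for some constant $K$ and all large $n$. Hence $f_0\asymp\alpha_n/w(\alpha_n)$ on $[t-b,t+b]$, and
\begin{equation}\label{eq:one}
\int_t^{t+b}\min(f_0,f_1)\asymp1/n,\qquad\bF_0(t-b)=O(1/n).
\end{equation}

The function $w^{-2}$ is regularly varying with index $2\gamma<-1$. By Karamata's theorem \cite[Appendix B]{dHF}, for a small fixed $p_0$,
$$
\int_{-\infty}^t\frac{(f_0')^2}{f_0}=O\Big(1+\int_{\alpha_n}^{p_0}\frac{dp}{w(p)^2}\Big)=O\Big(\frac{\alpha_n}{w(\alpha_n)^2}\Big).
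$$
Therefore
$$
\int_{-\infty}^t(\sqrt{f_0}-\sqrt{f_1})^2\le\frac{b^2}4\int_{-\infty}^t\frac{(f_0')^2}{f_0}=O(1/n).
$$
Together with \eqref{eq:one} this gives $\int_{-\infty}^t\sqrt{f_0f_1}\ge1-O(1/n)$.

Let ${\cal B}$ be the event that one observation lies in $(t,t+b]$ and the others are at most $t$. Apply \eqref{eq:one} to this observation and \eqref{eq:lecam} to the other $n-1$. Summing over its $n$ possible indices, we get
$$
\int_{\cal B}\min\Big(\prod_{i=1}^nf_0(x_i),\prod_{i=1}^nf_1(x_i)\Big)dx\ge c_0>0
$$
for large $n$. On ${\cal B}$ the event ${\cal M}_n$ occurs for the location $0$ and does not occur for the location $b$. The argument is invariant under translation. So, writing $e_n(\mu)$ for the error at location $\mu$, we have $e_n(\mu)+e_n(\mu+b)\ge c_0$ for all $\mu$. Since $b\to0$, it follows that $\int_0^2e_n(\mu)\,d\mu\ge c_0/2$ for large $n$. If the method were sharp for every $\mu$, this integral would tend to zero by \eqref{eq:sharp} and dominated convergence. \hfill$\square$

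\bigskip\noindent\textbf{Proof of Theorem \ref{th:rate}.}
Suppose that a method is sharp for all these $F$. Put $3c_0=\sqrt{1-\alpha}-(1-\alpha)>0$. We construct continuous decreasing positive functions $q_l$ on $(0,1]$, numbers $p_l\downarrow0$, and distributions $F_l$ with $Q_l(p)=\int_p^1q_l$. On $(0,p_l]$ the function $p^{1+\gamma}q_l(p)$ will be constant. Each $F_l$ then has a bounded continuous decreasing density and satisfies Condition A. Start with $q_0(p)=p^{-1-\gamma}$ and $p_0=1/2$.

Given $q_l$ and $p_l$, put $\xi=1/(l+3)$ and choose $K>1$ such that
\begin{equation}\label{eq:K}
\int_{1/2}^1u^{-1-\gamma}(u/K)^\xi du\le\int_1^Ku^{-1-\gamma}\big(1-(u/K)^\xi\big)du .
\end{equation}
This is possible because, as $K\to\infty$, the left side tends to zero and the right side increases. For $n$ with $K\alpha_n<p_l$ define a distribution $F^{(n)}$ by
$$
q^{(n)}(p)=q_l(p)\Big(\frac{\min\{K,\max\{p/\alpha_n,1/2\}\}}K\Big)^\xi,\qquad Q^{(n)}(p)=\int_p^1q^{(n)}.
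$$
The function $q^{(n)}$ is continuous, and it decreases because $\xi<1+\gamma$. By \eqref{eq:K}, $Q^{(n)}(\alpha_n/2)\le Q_l(\alpha_n)$.

Consider the event
$$
{\cal B}=\{Q^{(n)}(\alpha_n)<\max_iX_i\le Q^{(n)}(\alpha_n/2)\}.
$$
Its probability under $F^{(n)}$ tends to $3c_0$. On ${\cal B}$ the event ${\cal M}_n$ occurs for $F^{(n)}$ and does not occur for $F_l$. The ratio of the densities of $F^{(n)}$ and $F_l$ equals $1$ below $Q_l(K\alpha_n)$. Both densities decrease, so the ratio is at most $K^{1+\gamma}$ between $Q_l(K\alpha_n)$ and $Q_l(\alpha_n)$. By the Cauchy--Schwarz inequality and \eqref{eq:sharp},
$$
\PP_{F^{(n)}}({\cal B}\cap{\cal R}_n)^2\le(1+K^{3+2\gamma}\alpha_n)^n\,\PP_{F_l}({\cal B}\cap{\cal R}_n)\le e^{\lambda K^{3+2\gamma}}e_n(F_l)\to0.
$$
So we can choose $n_l>l$ with $e_{n_l}(F^{(n_l)})\ge2c_0$. Put $q_{l+1}=q^{(n_l)}$ and $p_{l+1}=\min\{\alpha_{n_l}/2,\,c_0/n_l\}$.

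The limit $q=\lim q_l$ coincides with $q_l$ on $[p_l,1]$, and it is continuous and decreasing. On $(0,p_l]$ the function $\ln(p^{1+\gamma}q(p))$ is Lipschitz in $\ln p$ with constant $1/(l+3)$. So the corresponding $F$ satisfies Condition A with index $\gamma$. The distributions $F$ and $F_{l+1}$ have the same quantile $Q(\alpha_{n_l})$. The laws of their samples of size $n_l$ differ in total variation by at most $n_lp_{l+1}\le c_0$. Hence $e_{n_l}(F)\ge c_0$ for all $l$, which contradicts \eqref{eq:sharp}. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{th:minimax}.}
a) For $F\in{\cal H}(\gamma_0,\rho)$ and $v/2\le u\le v$ we have $q(u)/q(v)\le e^{1/2}(v/u)^{2+\gamma_0}$. Since $e^{1/2}<1.9$, inequality \eqref{eq:nodrop} holds with one $\delta$ for the whole class. So, as noted after \eqref{eq:stop}, the size of $n$ required in Theorem \ref{th:border} is uniform over the class.

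We have $v_\gamma(k)\le v_{\gamma_0}(k)$ and $\omega=O((k/n)^\rho)$. If $\gamma_0>-1/2$, then $\omega=O(k^{-1/2})$ and $\Delta=O(v_{\gamma_0}(k)/\sqrt k)=O(\delta_n)$. If $\gamma_0=-1/2$, then $v_\gamma(k)\omega=O(n^{-\rho/2})$ and $\Delta=O((\ln n)^{-1/2})$. Theorem \ref{th:border} gives the claim.

\smallskip
b) We find $F_0,F_1$ in the class, depending on $n$, such that
\begin{equation}\label{eq:pair}
\int(\sqrt{f_0}-\sqrt{f_1})^2=O(1/n),\qquad Q_1(\lambda/n)-Q_0(\lambda/n)\ge c_0n^{\gamma_0}\delta_n
\end{equation}
for some $c_0>0$, and $pq_j(p)\asymp n^{\gamma_0}$ for $p\in[\lambda/(2n),2\lambda/n]$. For small $c$ the sets $\{t:|n\bF_j(t)-\lambda|<c\,\delta_n\}$, $j=0,1$, are then disjoint. By \eqref{eq:lecam} the two laws of the sample have a common part of mass bounded away from zero. This gives b).

Let $\gamma_0>-1/2$. Put $k=n^{2\theta}$, $p_*=k/n$, $\xi=p_*^\rho/2=k^{-1/2}/2$, and
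$$
q_0(p)=p^{-1-\gamma_0},\qquad q_1(p)=q_0(p)\max\{1,p_*/p\}^\xi,\qquad Q_j(p)=\int_p^1q_j.
$$
Then $\omega_{F_0}=0$. The index of $F_1$ is $\gamma_0+\xi$. Also $\omega_{F_1}(p)=0$ for $p\le p_*$, and $\omega_{F_1}(p)\le\xi\le p^\rho/2$ for $p>p_*$. So both distributions belong to the class.

They coincide below $Q_0(p_*)$. Above this point they have mass $p_*$, and their conditional laws are generalized Pareto with a common scale and the shapes $\gamma_0$ and $\gamma_0+\xi$. The square root of the generalized Pareto density is absolutely continuous in the shape. The Fisher information for the shape is $2/((1+\gamma)(1+2\gamma))$ for $\gamma>-1/2$ \cite{Smith}. So the integral in \eqref{eq:pair} is $O(p_*\xi^2)=O(1/n)$. With $y=k/\lambda$,
$$
Q_1(\lambda/n)-Q_0(\lambda/n)=p_*^{-\gamma_0}\big(D_{\gamma_0+\xi}(y)-D_{\gamma_0}(y)\big)\ge p_*^{-\gamma_0}\,\xi\int_1^yu^{\gamma_0-1}\ln u\,du\asymp n^{\gamma_0}\delta_n.
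$$
The condition on $pq_j(p)$ holds because $k^\xi\to1$.

Let $\gamma_0=-1/2$. Take $f_0(x)=2(1-x)$ on $(0,1)$ and $f_1(x)=f_0(x/(1+b))/(1+b)$, where $b=(n\ln n)^{-1/2}$. Both have index $-1/2$ and $\omega_F=0$, and $pq_j(p)\asymp\sqrt p$. We have
$$
\int(\sqrt{f_0}-\sqrt{f_1})^2=O\Big(b^2+\int_0^1\frac{b^2\,du}{u+b}\Big)=O(b^2\ln(1/b))=O(1/n),
$$
and $Q_1(\lambda/n)-Q_0(\lambda/n)\sim b=n^{-1/2}\delta_n$. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{th:compare}.}
Let $J$ be the c.d.f.\ of the absolute difference of two independent standard normal variables, and fix $x>0$. The contaminants tend to infinity. So the proportion of all pairs with $|X_i-X_j|\le x$ is at most $\varepsilon^2+(1-\varepsilon)^2J(x)+o_P(1)$. Hence
$$
\hat\sigma\ge\sigma_*-o_P(1),\qquad\sigma_*=J^{-1}\Big(\frac{1/4-\varepsilon^2}{(1-\varepsilon)^2}\Big)\Big/J^{-1}(1/4).
$$
For $0<\varepsilon<0.4$ the argument in the numerator exceeds $1/4$, so $\sigma_*>1$.

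The median is $O_P(1)$, and the largest observation is $(1+o_P(1))\sqrt{2\ln n}$. So all z-scores are at most $(1/\sigma_*+o_P(1))\sqrt{2\ln n}$. The BP method declares an outlier only if one of the five largest z-scores exceeds $\Phi^{-1}(1-1/n)-O(1/\sqrt{\ln n})$. The Davies--Gather method does so only if the largest z-score exceeds its upper $\alpha$ critical value under $H_0$. Both bounds are equivalent to $\sqrt{2\ln n}$, so with probability tending to one neither is reached. \hfill$\square$

\end{document}
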